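# Sparsity-Free Inference for Spectral Networks of High-Dimensional Time Series: A Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse spectral density of a $p$-dimensional time series defines a network of direct associations at each frequency. A spectral estimate with window size $B$, computed from $T$ observations, has effective sample size $T/B$. Existing inference for an edge, or for its change between two conditions, needs either $p$ or the node degrees to be small relative to $T/B$. We show that neither restriction is necessary. We consider nonlinear processes with a well-conditioned spectral density whose functional dependence decays like $h^{-\beta-1}$ in every direction, where $\beta>1$. For arbitrarily dense networks, we construct an estimator of an edge that is asymptotically equivalent to an oracle knowing the high-dimensional nuisance parameters, provided that $p=o\{T/(\log T)^{1+1/\beta}\}$. This gives Normal confidence intervals with the same asymptotic length as in fixed dimension. The threshold is sharp, including the power of the logarithm. At the optimal window size, oracle equivalence is possible if and only if this condition holds. The fixed-dimensional rate $T^{-\beta/(2\beta+1)}$ is attainable if and only if $p=O\{T/(\log T)^{1+1/\beta}\}$. The estimator uses a lag window that bounds the product of the lags in a Neumann series, and runs in nearly linear time.

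## 1 Introduction

Recordings of many simultaneous signals are routinely summarized by networks. For a stationary time series, a natural network is given by the inverse spectral density. Its entries are rescaled partial coherences, which measure the association between two channels at one frequency after linear adjustment for all other channels (Dahlhaus, 2000). In neuroscience, the main question is often whether an edge differs between two experimental conditions.

Inference for an edge is classical when the dimension $p$ is fixed (Hannan, 1970; Brillinger, 1981). In high dimensions, the obstacle appears to be that spectral estimation is local in frequency. With $T$ observations and window size $B$, a spectral estimate behaves like a sample covariance matrix based on $N=T/B$ observations. It is inconsistent when $p\asymp N$ (Loubaton and Rosuel, 2021; Deitmar, 2024), and Welch's estimator is singular when $p>N$.

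The usual response is to assume sparsity, both for estimation (Fiecas et al., 2019; Wang et al., 2026) and for inference (Krampe and Paparoditis, 2022; Deb et al., 2026). The admissible sparsity is again measured against $N$. Inference without structural assumptions has been studied for the inverse of the lag-zero covariance (Zhai et al., 2026), where no smoothing is needed.

Building on the direct estimator of Hellstern et al. (2025), Hellstern, Kim and Shojaie (2026) developed de-biased inference for an edge of a spectral differential network. They recommend $B\asymp T^{1/2}$. Their Normal approximation then needs a sparsity index of smaller order than $T^{1/4}$, and this index involves the degrees of the tested nodes in the two underlying networks. They ask whether such local restrictions are unavoidable for every procedure.

In this paper, we determine how large $p$ can be before the absence of all sparsity has any cost. The answer is not governed by $T/B$. Let dependence decay like $h^{-\beta-1}$, so that the optimal rate in fixed dimension is $T^{-\beta/(2\beta+1)}$. Theorems 1 and 2 show that the critical dimension is

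$$
p\asymp \frac{T}{(\log T)^{1+1/\beta}} .
$$

Below this order, an edge of a fully dense network can be estimated as if the regressions on all other channels were known. Above it, the fixed-dimensional rate is unattainable, even for Gaussian processes. For example, when $\beta=2$, the optimal window has effective sample size $T^{4/5}$. Nevertheless, one can adjust for $o\{T/(\log T)^{3/2}\}$ channels with no first-order increase in bias or variance. No function of a single Welch matrix can do this (Proposition 2).

Our method estimates the remainder of the usual de-biased estimator instead of bounding it by sparsity. It combines two older ideas. The first is to estimate a series expansion by products of independent estimates, as in Agarwal et al. (2017), Kong and Valiant (2018) and Koltchinskii and Li (2023). The second is hyperbolic truncation. This goes back to Smolyak (1963), and appears in multi-index Monte Carlo (Haji-Ali et al., 2016) and in the estimation of integral functionals (Kerkyacharian and Picard, 1996; Robins et al., 2017). Our lower bound extends the random-direction argument for quadratic functionals (see Verzelen and Gassiat, 2018) to logarithmically many pairs of time scales. To our knowledge, the removal of the barrier at $T/B$ and the threshold that replaces it are new.

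Section 2 states the problem and Section 3 describes the estimator. Section 4 gives the upper and lower bounds, and Section 5 discusses their scope. All proofs are in the appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $A^*$ for the conjugate transpose. For a random scalar or vector, $\|Z\|_{L_q}=(\mathbb E\|Z\|^q)^{1/q}$. The standard basis vectors are $\mathbf e_i$, and $L=\log T$. Constants $c,C>0$ may change between lines. They depend only on quantities declared fixed, and never on $p$ or $T$. All bounds are asserted for sufficiently large $T$.

## 2 Problem

Let $(X_t)$ be a centered stationary process in $\mathbb R^p$, observed at $t=1,\dots,T$, and let $\Gamma(h)=\mathbb E X_{t+h}X_t^\top$. Fix $\omega\in[0,\pi]$ and put

$$
F=\frac1{2\pi}\sum_{h\in\mathbb Z}e^{-\imath\omega h}\Gamma(h),\qquad \Theta=F^{-1}.
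$$

After relabeling the channels, the edge of interest is $\theta=\Theta_{12}$. Given two independent processes, the differential edge is $\Delta=\Theta^{(1)}_{12}-\Theta^{(2)}_{12}$. We impose no sparsity on either network or on their difference. We treat one process first and return to $\Delta$ in Corollary 1.

For a segment $I$ of $n$ consecutive times and a real number $m\le n/2$, define the lag-window estimator

$$
\hat F_m(I)=\frac1{2\pi}\sum_{|h|\le m}\frac{e^{-\imath\omega h}}{n-|h|}\sum_{t:\;t,\,t+h\in I}X_{t+h}X_t^\top .
$$

Its mean is $F_m=(2\pi)^{-1}\sum_{|h|\le m}e^{-\imath\omega h}\Gamma(h)$. We omit $I$ when the whole sample is used.

Let $u=\Theta\mathbf e_1$ and $v=\Theta\mathbf e_2$. Up to scale, these vectors contain the coefficients for regressing channels 1 and 2 on the other channels at frequency $\omega$. An oracle who knew them could use

$$
\theta^{\rm or}=\mathbf e_1^*v+u^*\mathbf e_2-u^*\hat F_Bv=\theta-u^*(\hat F_B-F)v. \tag{1}
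$$

In fixed dimension, this is the first-order expansion of $(\hat F_B^{-1})_{12}$. If autocovariances decay like $|h|^{-\beta-1}$, its error is of order at most $\sqrt{B/T}+B^{-\beta}$. The choice $B\asymp T^{1/(2\beta+1)}$ gives the rate $r_T$ below. We ask when an estimator can match (1), and express the answer through the ratio $y$:

$$
r_T=T^{-\beta/(2\beta+1)},\qquad y=\frac{p\,L^{1+1/\beta}}{T}. \tag{2}
$$

## 3 Method

### 3.1 De-biasing and its remainder

For any vectors $\hat u$ and $\hat v$,

$$
\theta=\mathbf e_1^*\hat v+\hat u^*\mathbf e_2-\hat u^*F\hat v+R,
\qquad R=(\mathbf e_1-F\hat u)^*\,\Theta\,(\mathbf e_2-F\hat v). \tag{3}
$$

Ordinary de-biasing estimates $\hat u^*F\hat v$ and discards $R$. Near our threshold, the available estimates of $u$ and $v$ converge only at a logarithmic rate, so $R$ must be estimated as well.

Suppose $M^{-1}\mathbf I\preceq F\preceq M\mathbf I$, and put $A=\mathbf I-F/M$. Then

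$$
R=\frac1M\sum_{k\ge2}(\mathbf e_1-F\hat u)^*A^{k-2}(\mathbf e_2-F\hat v). \tag{4}
$$

The $k$th term has $k$ factors, each affine in $F$. We estimate each factor from its own segment of the data. Using the window $B$ in every factor fails, because each added factor multiplies the variance by about $pB/T$.

### 3.2 The hyperbolic lag window

Given a segment $I$ and a base window $b$, split the lags into levels:

$$
\hat D_0=\hat F_b(I),\qquad \hat D_j=\hat F_{b2^j}(I)-\hat F_{b2^{j-1}}(I)\quad(j\ge1). \tag{5}
$$

Define $D_j$ in the same way from the matrices $F_m$, so that $\sum_{j\ge0}D_j=F$. In a product of $k$ factors, we keep only levels satisfying $j_1+\dots+j_k\le J$. A long lag in one factor is thus paired only with short lags in the others.

A heuristic calculation with two factors explains the threshold. Let $b2^J\asymp B$. The discarded pairs of positive levels contribute a bias of order $Jb^{-\beta}\cdot B^{-\beta}$. The product of the two estimation errors contributes a variance of order $(Jpb/T)\cdot B/T$. Since $J\asymp L$, both are negligible when $L^{1/\beta}\ll b\ll T/(pL)$. Such a $b$ exists exactly when $y\to0$.

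The truncation can be computed recursively. For a sequence $w=(w_0,\dots,w_J)$ of vectors in $\mathbb C^p$, write

$$
(\hat D\star w)_s=\sum_{j=0}^s\hat D_jw_{s-j},\qquad 0\le s\le J.
$$

We identify a single vector with the corresponding constant sequence.

### 3.3 Details of the procedure

Set $\gamma=1/(4\beta)$ and

$$
\varepsilon=\min\{1/2,\ (y+L^{-2/5})^{1/4}\},\quad K=\lceil 2M^2L\rceil,\quad k_0=\lceil\sqrt L\,\rceil,\quad g=\lfloor T/L^2\rfloor,
$$

$$
b_k=L^{1/\beta}k^{-2\gamma},\qquad n_k=\Big\lfloor\frac{\varepsilon T}{15\beta\,k^{1+\gamma}}\Big\rfloor,\qquad J=\Big\lceil\log_2\frac{B}{\varepsilon b_1}\Big\rceil. \tag{6}
$$

Divide the sample, in time order, into:

- $k_0$ pilot segments, each of length $\lfloor\varepsilon T/(3k_0)\rfloor$;
- correction segments $I_1,\dots,I_K$ of lengths $n_1,\dots,n_K$;
- a main segment $I_{\rm main}$ containing the remaining observations.

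Leave $g$ observations between consecutive segments. The pilot segments, the correction segments and the gaps each take at most $\varepsilon T/3$ observations in total. Hence $|I_{\rm main}|\ge(1-\varepsilon)T$. Let $\hat D^{(k)}_j$ and $D^{(k)}_j$ be the levels (5) for segment $I_k$ and base window $b_k$.

**Algorithm 1 (hyperbolic de-biasing).**

*Input:* the data, $\omega$, $B$, $\beta$ and $M$.

1. Start from $\hat u=\hat v=0$. For each pilot segment $I$ in turn, update
$$\hat u\leftarrow\hat u+M^{-1}\{\mathbf e_1-\hat F_{b_1}(I)\hat u\},\qquad \hat v\leftarrow\hat v+M^{-1}\{\mathbf e_2-\hat F_{b_1}(I)\hat v\}.$$
2. Put $w^{(1)}=\mathbf e_2-\hat D^{(1)}\star\hat v$. For $k=2,\dots,K$, compute
$$w^{(k)}=w^{(k-1)}-M^{-1}\hat D^{(k)}\star w^{(k-1)},\qquad \hat R_k=\mathbf e_1^*w^{(k-1)}_J-\hat u^*(\hat D^{(k)}\star w^{(k-1)})_J .$$
3. Put $\hat R=M^{-1}\sum_{k=2}^K\hat R_k$.

*Output:* $\tilde\theta=\mathbf e_1^*\hat v+\hat u^*\mathbf e_2-\hat u^*\hat F_B(I_{\rm main})\hat v+\hat R$.

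### 3.4 Computational considerations

Each $\hat D_j$ has the form $X_IS_jX_I^\top$, where $X_I$ is the data matrix of the segment and $S_j$ is Toeplitz. A convolution $\hat D\star w$ therefore needs $2(J+1)$ matrix-vector products with the data and $O(J^2)$ fast Fourier transforms. The total cost for one edge is $O(pT\log T+T\log^3T)$. No $p\times p$ matrix is formed or inverted.

## 4 Theoretical Results

We first analyze the recursion for general estimates of the levels. We then verify the required conditions under functional dependence and deduce oracle equivalence. Finally, we give matching lower bounds. Throughout, $\beta>1$, $M\ge1$, $y_0>0$ and $c_0\in(0,1/2)$ are fixed, and $T^{c_0}\le B\le T^{1-c_0}$.

### 4.1 Error propagation in the hyperbolic recursion

Two properties of the levels are needed. For a segment of length $n$, a base window $b$ and a $\sigma$-field $\mathcal G$, they are

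$$
\|D_j\|\le C_1(b2^j)^{-\beta}\qquad(j\ge1), \tag{7}
$$

$$
\mathbb E\Big[\Big|a^*\sum_{j=0}^J(\hat D_j-D_j)x_j\Big|^2\,\Big|\,\mathcal G\Big]\le C_1\frac bn\,\|a\|^2\sum_{j=0}^J2^j\|x_j\|^2 \tag{8}
$$

for all $\mathcal G$-measurable vectors $a,x_0,\dots,x_J$. Here $C_1$ is a fixed constant. Condition (8) concerns scalar projections only. The errors $\hat D_j-D_j$ may have very large operator norms.

**Lemma 1 (Estimation of the remainder).** *Suppose $M^{-1}\mathbf I\preceq F\preceq M\mathbf I$ and $y\le y_0$. Let $\mathcal G_0\subset\dots\subset\mathcal G_K$ be $\sigma$-fields such that $\hat u,\hat v$ are $\mathcal G_0$-measurable and $\hat D^{(k)}$ is $\mathcal G_k$-measurable. For each $k$, suppose that $\sum_{j\ge0}D_j^{(k)}=F$ and that (7) and (8) hold with $(n,b,\mathcal G)=(n_k,b_k,\mathcal G_{k-1})$. Then, on the event $\max\{\|\hat u-u\|,\|\hat v-v\|\}\le L^{-1/5}$,*

$$
\mathbb E\big[|\hat R-R|^2\mid\mathcal G_0\big]^{1/2}\le C\sqrt\varepsilon\,\big(\sqrt{B/T}+B^{-\beta}\big).
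$$

The proof is in Appendix A. The main difficulty is to pass through $K\asymp\log T$ random factors without losing any logarithm. The decreasing segment lengths and base windows in (6) are chosen for this purpose.

### 4.2 Inference under polynomial functional dependence

Following Wu (2005), let $X_t=G(\eta_t,\eta_{t-1},\dots)$ with i.i.d. innovations $\eta_t$. For a scalar process $U$ of this form, let $\delta_q(h;U)$ be the $L_q$ distance between $U_h$ and its version with $\eta_0$ replaced by an independent copy. Fix $q\ge4$.

**Assumption 1.** *We have $M^{-1}\mathbf I\preceq F\preceq M\mathbf I$. Moreover, for all unit vectors $a\in\mathbb R^p$ and all $h\ge0$,*

$$
\delta_q(h;a^\top X)\le M(1+h)^{-\beta-1}.
$$

Let $\mathcal P$ be the class of centered processes satisfying Assumption 1. Hellstern, Kim and Shojaie (2026) require geometric decay and moments of all orders, but only in the coordinate directions. We allow polynomial decay and four moments, but require them in all directions. Proposition 2 shows that coordinatewise conditions would not suffice.

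**Lemma 2 (Lag-window levels).** *Suppose Assumption 1 holds and $p\le T$. Let $I$ be a segment of length $n\le T$, let $b\ge1$, and let $0\le J\le2L$ satisfy $b2^J\le\min\{n/2,g\}$. Then (7) holds. There are also random matrices $\check D_0,\dots,\check D_J$, functions of $(\eta_t)_{t\le\max I}$, that satisfy (8) with $\mathcal G=\sigma(\eta_t:t<\min I-g)$. They equal $\hat D_0,\dots,\hat D_J$ outside an event of probability at most $L^CT^{1-\beta}$.*

The two lemmas lead to our first main result.

**Theorem 1 (Oracle equivalence).** *Suppose Assumption 1 holds and $y\le y_0$. Then $\|\theta^{\rm or}-\theta\|_{L_2}\le C(\sqrt{B/T}+B^{-\beta})$ and, for every $t>0$,*

$$
\mathbb P\Big\{|\tilde\theta-\theta^{\rm or}|>t\sqrt\varepsilon\,\big(\sqrt{B/T}+B^{-\beta}\big)\Big\}\le Ct^{-2}+CL^{-1/10}.
$$

*In particular, if $y\to0$, then $\tilde\theta-\theta^{\rm or}=o_{\mathbb P}(\sqrt{B/T}+B^{-\beta})$ uniformly over $\mathcal P$.*

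The proofs of Lemma 2 and Theorem 1 are in Appendices B and C. The condition on $p$ does not involve $B$. The proofs use only that $\mathbf e_1$ and $\mathbf e_2$ are unit vectors. They therefore also cover the diagonal entries needed for the partial coherence.

For confidence intervals, fix $\zeta\in\mathbb C$ with $|\zeta|=1$. The choices $\zeta=1$ and $\zeta=-\imath$ select the real and imaginary parts. For $\omega\in(0,\pi)$, put

$$
\sigma^2=\Theta_{11}\Theta_{22}+\operatorname{Re}(\zeta^2\theta^2).
$$

For $\omega\in\{0,\pi\}$, take $\zeta=1$ and double this expression. In either case, $\sigma^2\ge\Theta_{11}\Theta_{22}-|\theta|^2\ge M^{-2}$. The next result is a uniform version of the classical limit theorem for lag-window estimators.

**Proposition 1.** *If $q>4$, then, uniformly over $\mathcal P$,*

$$
\sigma^{-1}\sqrt{T/B}\;\operatorname{Re}\{\zeta(\theta^{\rm or}-\mathbb E\theta^{\rm or})\}\xrightarrow{d}\mathcal N(0,1).
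$$

We estimate $\sigma^2$ by the quantity $\hat\sigma^2$ obtained on replacing $\Theta_{11}$, $\Theta_{22}$ and $\theta$ with $\operatorname{Re}\hat u_1$, $\operatorname{Re}\hat v_2$ and $\tilde\theta$.

**Corollary 1 (Differential edges).** *Let two independent processes satisfy Assumption 1 with $q>4$. For $l=1,2$, suppose that their sample sizes and windows satisfy*

$$
p=o\{T_l/(\log T_l)^{1+1/\beta}\},\qquad T_l/B_l^{2\beta+1}\to0.
$$

*Let $\tilde\Delta=\tilde\theta_1-\tilde\theta_2$. Then, uniformly over such pairs of processes,*

$$
\frac{\operatorname{Re}\{\zeta(\tilde\Delta-\Delta)\}}{(\hat\sigma_1^2B_1/T_1+\hat\sigma_2^2B_2/T_2)^{1/2}}\xrightarrow{d}\mathcal N(0,1).
$$

Both results are proved in Appendix D.

### 4.3 Sharpness of the dimension threshold

In this subsection, $M$ exceeds a constant depending only on $q$. This ensures that $\mathcal P$ contains standard Gaussian white noise and the perturbations of it used in the proofs. We state the lower bounds for $p\le T$. For larger $p$, they hold with $p$ replaced by $T$, by appending independent white noise channels.

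**Theorem 2 (Lower bounds).** *Let $2\le p\le T$.*

*(a) For every estimator $\hat\theta$, there is a Gaussian process in $\mathcal P$ for which*

$$
\mathbb P\big\{|\hat\theta-\theta|\ge c\,r_T\max(1,y)^{\beta/(2\beta+1)}\big\}\ge1/4 .
$$

*(b) Let $q>4$ and $B\asymp T^{1/(2\beta+1)}$. If $y\not\to0$, no estimator satisfies $\hat\theta-\theta^{\rm or}=o_{\mathbb P}(r_T)$ uniformly over the Gaussian processes in $\mathcal P$.*

The proof is in Appendix E. Part (a) also applies to $\Delta$, by taking the second process to be known white noise. Theorems 1 and 2 together give the following characterization.

**Corollary 2 (Sharp threshold).** *Let $q>4$ and $B\asymp T^{1/(2\beta+1)}$. Uniformly over $\mathcal P$:*

1. *An estimator with $\hat\theta-\theta=O_{\mathbb P}(r_T)$ exists if and only if $p=O\{T/(\log T)^{1+1/\beta}\}$.*
2. *An estimator with $\hat\theta-\theta^{\rm or}=o_{\mathbb P}(r_T)$ exists if and only if $p=o\{T/(\log T)^{1+1/\beta}\}$.*

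Our approach differs from the usual one by combining many window sizes and by imposing moment conditions in all directions. The last result explains both choices. Its first part is a version of the familiar lower bound for quadratic functionals.

**Proposition 2.** *Let $p\le T$ be sufficiently large.*

*(a) Let $\hat\theta$ be any function of Welch's estimator at frequency $\omega$ based on $N$ blocks. Then, for some Gaussian white noise in $\mathcal P$, we have $|\hat\theta-\theta|\ge c\min(1,\sqrt p/N)$ with probability at least $1/4$.*

*(b) Consider i.i.d. processes with uniformly sub-Gaussian coordinates and covariance eigenvalues bounded above and below, with suitable absolute constants. For any estimator, there is such a process for which $|\hat\theta-\theta|\ge c\sqrt{p/T}$ with probability at least $1/4$.*

Thus a single Welch matrix cannot give the rate $\sqrt{B/T}$ once $p\gg T/B$. Under coordinatewise conditions alone, no method can give that rate for dense networks once $p\gg B$.

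## 5 Discussion

We first return to the question of Hellstern, Kim and Shojaie (2026). Under Assumption 1 and below the threshold of Corollary 2, no restriction on node degrees is needed, and the differential network need not be sparse. The quantity $T/B$ determines the length of a confidence interval. The full sample size $T$ determines, up to an explicit logarithmic factor, how many channels can be adjusted for.

Our results do not replace sparse methods when $p\gg T$, but they can be combined with them. Suppose $\Theta^{(1)}-\Theta^{(2)}$ is supported on $V\times V$. By the Schur complement formula, its $V\times V$ block equals $(F^{(1)}_{VV})^{-1}-(F^{(2)}_{VV})^{-1}$. If such a set $V$ containing the tested nodes is known, or is found from independent data, Corollary 1 applies with $|V|$ in place of $p$.

Several questions remain open. We have not determined the exact minimax rate above the threshold, where Theorem 2(a) need not be tight. We do not treat $\beta\le1$, because $\beta>1$ is used to decouple the segments. The method takes $\beta$ and $M$ as inputs, and the guarantees concern one edge at one frequency. Finally, the choices in (6) were made to reach the threshold, and they give only logarithmic convergence to the oracle. We have not studied finite-sample performance, for which other tuning may be preferable.

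# Appendix

## A Proof of Lemma 1

We work conditionally on $\mathcal G_0$, on the stated event. Thus $\hat u$ and $\hat v$ are fixed vectors of bounded norm. Put $\kappa=L^{-1/5}$. Since $y\le y_0$, the definition of $\varepsilon$ gives

$$
y\le C\varepsilon^4,\qquad \kappa\le C\varepsilon^2. \tag{S1}
$$

Also, $J\le2L$ and $B/\varepsilon\le b_12^J\le2B/\varepsilon$.

Write $\mu_i=b_i^{-\beta}=\sqrt i/L$ and $\nu_i=C_1b_i/n_i$. For $i\le K$, the choices in (6) give

$$
\mu_i\le CL^{-1/2},\qquad p\nu_i\le C\,\frac y\varepsilon\,\frac{i^{1-\gamma}}L,\qquad 2^J\nu_i\le C\,i\,S^2,\quad\text{where } S=\frac1\varepsilon\sqrt{\frac BT}. \tag{S2}
$$

Let $\rho=1-1/(2M^2)$. We have $\|A\|\le1-M^{-2}$, and (7) gives $\sum_{j\ge1}\|D_j^{(i)}\|\le C\mu_i$. Therefore

$$
\|\mathbf I-D_0^{(i)}/M\|+M^{-1}\sum_{j\ge1}\|D_j^{(i)}\|\le\rho. \tag{S3}
$$

Fix $\lambda>0$ and $\rho_1$ with $\rho e^{2\lambda}<\rho_1<1$. For any fixed $C'>0$ and $\alpha\in(0,1)$,

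$$
e^{2\lambda k}(\rho+C'k^{-\alpha})^k\le(\rho e^{2\lambda})^k\exp(C'k^{1-\alpha}/\rho)\le C\rho_1^k . \tag{S4}
$$

Define $\mathcal A_iw=w-M^{-1}D^{(i)}\star w$. With the convention $w^{(0)}=M\hat v$, let

$$
\xi^{(i)}=(\hat D^{(i)}-D^{(i)})\star w^{(i-1)}.
$$

Then $w^{(i)}=\mathcal A_iw^{(i-1)}-M^{-1}\xi^{(i)}$ for $i\ge2$. The population counterparts of the iterates are

$$
x_0=M\hat v,\qquad x_1=\mathbf e_2-F\hat v,\qquad x_i=Ax_{i-1}\quad(i\ge2).
$$

They satisfy $\|x_1\|\le M\kappa$ and $\|x_i\|\le C\rho^i$. Finally, define the truncation errors

$$
t^{(i)}_s=\sum_{j>s}D_j^{(i)}x_{i-1},\qquad\text{so that}\qquad\|t_s^{(i)}\|\le C\mu_i\rho^i2^{-\beta s}. \tag{S5}
$$

Note that $w^{(1)}=x_1+M^{-1}(t^{(1)}-\xi^{(1)})$, and that $\mathcal A_ix_{i-1}=x_i+M^{-1}t^{(i)}$ for $i\ge2$. It follows that $w^{(i)}=x_i+d^{(i)}+z^{(i)}$, where $d^{(0)}=z^{(0)}=0$ and

$$
d^{(i)}=\mathcal A_id^{(i-1)}+M^{-1}t^{(i)},\qquad z^{(i)}=\mathcal A_iz^{(i-1)}-M^{-1}\xi^{(i)}. \tag{S6}
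$$

**Step 1: size of the iterates.** For $\tau\ge0$, define

$$
\|w\|_\tau^2=\sum_{s=0}^J2^{-s}e^{-2\tau s}\,\mathbb E\|w_s\|^2 .
$$

Shifting a sequence to the right does not increase this norm. Hence $\|\mathcal A_iw\|_\tau\le\rho\|w\|_\tau$ by (S3). Summing (8) over an orthonormal basis of vectors $a$ gives

$$
\mathbb E\|\xi_s^{(i)}\|^2\le p\nu_i\sum_{j\le s}2^j\,\mathbb E\|w^{(i-1)}_{s-j}\|^2 .
$$

For $\tau>0$, we have $\sum_{j\ge0}e^{-2\tau j}\le1+1/\tau$. Therefore

$$
\|\xi^{(i)}\|_\tau^2\le p\nu_i(1+1/\tau)\|w^{(i-1)}\|_\tau^2 .
$$

Fix $1\le k\le K$ and take $\tau=\lambda k/L$. Then $1+1/\tau\le CL/k$. By (S1) and (S2), for every $i\le k$,

$$
p\nu_i(1+1/\tau)\le C\varepsilon^3k^{-\gamma}.
$$

This gives $\|w^{(1)}\|_\tau\le C(\kappa+\mu_1+\varepsilon^{3/2})\le C\varepsilon^{3/2}$. Each later step, up to step $k$, multiplies the norm by at most $\rho+Ck^{-\gamma/2}$. Since $\|w\|_0\le e^{\tau J}\|w\|_\tau$ and $\tau J\le2\lambda k$, inequality (S4) yields

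$$
\|w^{(k)}\|_0\le C\varepsilon^{3/2}\rho_1^k,\qquad 1\le k\le K. \tag{S7}
$$

**Step 2: stochastic error in a fixed direction.** Define

$$
|w|_{\rm dir}=\max_{s\le J}\ \sup_{\|a\|=1}\|a^*w_s\|_{L_2},
$$

where the supremum is over nonrandom vectors. Condition (8) gives $|\xi^{(i)}|_{\rm dir}\le(2^J\nu_i)^{1/2}\|w^{(i-1)}\|_0$. By (S2) and (S7),

$$
|\xi^{(1)}|_{\rm dir}\le CS,\qquad |\xi^{(i)}|_{\rm dir}\le C\varepsilon^{3/2}S\sqrt i\,\rho_1^i\quad(i\ge2). \tag{S8}
$$

By (S3), $|\mathcal A_iw|_{\rm dir}\le\rho|w|_{\rm dir}$. Solving (S6) therefore gives

$$
|z^{(k)}|_{\rm dir}\le CSk^{3/2}\rho_1^k. \tag{S9}
$$

**Step 3: truncation error.** Again fix $k$ and let $\tau=\lambda k/L$. On nonrandom sequences, use the norm $\max_s2^{\beta s}e^{-\tau s}\|w_s\|$. By (7) and (S3), the induced norm of $\mathcal A_i$, for $i\le k$, is at most

$$
\rho+C\mu_i\sum_{j\ge1}e^{-\tau j}\le\rho+C\mu_i/\tau\le\rho+Ck^{-1/2}.
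$$

By (S5), the norm of $t^{(i)}$ is at most $C\mu_i\rho^i$. Solving (S6) and using (S4), we obtain

$$
\|d^{(k)}_s\|\le C2^{-\beta s}e^{2\lambda k}(\rho+Ck^{-1/2})^k\sum_{i\le k}\mu_i\le C\mu_1k^{3/2}\rho_1^k\,2^{-\beta s}. \tag{S10}
$$

**Step 4: conclusion.** Let $\ell=\mathbf e_1-F\hat u$, so that $\|\ell\|\le M\kappa$. Define the linear functional

$$
\mathcal L_k(w)=(\mathbf e_1^*-\hat u^*D_0^{(k)})w_J-\sum_{j=1}^J\hat u^*D_j^{(k)}w_{J-j}.
$$

Substituting $w^{(k-1)}=x_{k-1}+d^{(k-1)}+z^{(k-1)}$ in the definition of $\hat R_k$ gives

$$
\hat R_k-\ell^*x_{k-1}=\big\{\mathcal L_k(z^{(k-1)})-\hat u^*\xi^{(k)}_J\big\}+\big\{\mathcal L_k(d^{(k-1)})+\hat u^*t_J^{(k)}\big\}.
$$

The norms of the coefficient vectors of $\mathcal L_k$ sum to at most $C(\kappa+\mu_k)\le C\varepsilon^2$. By (S8) and (S9), the first bracket has $L_2$ norm at most $C\varepsilon^{3/2}Sk^{3/2}\rho_1^k$.

By (7), (S5) and (S10), the modulus of the second bracket is at most

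$$
C(1+J\mu_k)\,\mu_12^{-\beta J}k^{3/2}\rho_1^k\le C(\varepsilon/B)^\beta k^2\rho_1^k .
$$

Here we used $J\mu_k\le2\sqrt k$ and $\mu_12^{-\beta J}=(b_12^J)^{-\beta}$.

Both bounds are summable in $k$. By (4), $R=M^{-1}\sum_{k\ge2}\ell^*x_{k-1}$, and the terms with $k>K$ contribute at most $C\rho^K\le C/T$. Thus

$$
\|\hat R-R\|_{L_2}\le C\big(\sqrt\varepsilon\sqrt{B/T}+\varepsilon^\beta B^{-\beta}+T^{-1}\big),
$$

which proves the lemma. ∎

## B Proof of Lemma 2

### B.1 Facts about functional dependence

Let $U$ and $V$ be centered, possibly complex, scalar processes of the form described in Section 4.2. Put $\Lambda(U)=\sum_{h\ge0}\delta_q(h;U)$ and $U_t^{[m]}=\mathbb E[U_t\mid\eta_{t-m},\dots,\eta_t]$. We use the following standard consequences of martingale decomposition and Burkholder's inequality (Wu, 2005; Liu and Wu, 2010):

$$
\Big\|\sum_tc_tU_t\Big\|_{L_q}\le C\Big(\sum_t|c_t|^2\Big)^{1/2}\Lambda(U),\qquad
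\|U_t-U_t^{[m]}\|_{L_q}^2\le C\sum_{h>m}\delta_q(h;U)^2, \tag{S11}
$$

$$
|\mathbb EU_hV_0|\le\sum_{k\ge0}\delta_q(h+k;U)\,\delta_q(k;V)\qquad(h\ge0). \tag{S12}
$$

By Jensen's inequality, $\delta_q(h;U^{[m]})\le\delta_q(h;U)$.

Now let $U=a^*X$ for a complex unit vector $a$. Under Assumption 1,

$$
\|U_t-U_t^{[m]}\|_{L_q}\le C(1+m)^{-\beta-1/2},\qquad \Lambda(U-U^{[m]})\le C(1+m)^{-1/2}. \tag{S13}
$$

The first bound follows from (S11). For the second, bound the dependence measure of $U-U^{[m]}$ by $2\|U_t-U_t^{[m]}\|_{L_q}$ when $h\le m$, and by $\delta_q(h;U)$ when $h>m$.

We also need a bound for banded bilinear forms. Its proof follows Liu and Wu (2010).

**Fact S1.** *Let $Q=\sum_{s,t\in I}c_{st}U_sV_t$, where $|I|=n$, $|c_{st}|\le1$, and $c_{st}=0$ for $|s-t|>m$, with $m\ge1$. Then*

$$
\|Q-\mathbb EQ\|_{L_{q/2}}\le C\sqrt{nm}\,\Lambda(U)\Lambda(V).
$$

*Proof.* Let a prime denote replacement of $\eta_k$ by an independent copy. Then

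$$
Q-Q'=\sum_s(U_s-U_s')\sum_tc_{st}V_t+\sum_t(V_t-V_t')\sum_sc_{st}U_s' .
$$

Set $\delta_q(h;\cdot)=0$ for $h<0$. By Hölder's inequality and (S11),

$$
\|Q-Q'\|_{L_{q/2}}\le C\sqrt m\sum_{s\in I}\{\Lambda(V)\delta_q(s-k;U)+\Lambda(U)\delta_q(s-k;V)\}.
$$

This also bounds the $k$th martingale difference of $Q$ in the innovation filtration. The squares of these bounds sum over $k$ to at most $Cnm\Lambda(U)^2\Lambda(V)^2$. Burkholder's inequality completes the proof. ∎

### B.2 Bias and decoupling

By (S12), $\|\Gamma(h)\|\le C(1+|h|)^{-\beta-1}$. This proves (7).

Write $m_j=b2^j$, and let $\hat D_j^{[m]}$ denote (5) computed from $X^{[m]}$. Decompose

$$
\hat D_j-D_j=W_j+E_j,\qquad W_j=\hat D_j^{[g]}-\mathbb E\hat D_j^{[g]}.
$$

The family $(W_j)$ is independent of $\mathcal G$.

An entry of $\hat D_j-\hat D_j^{[g]}$ has the form

$$
\sum_s(U_s-U_s^{[g]})\sum_tc_{st}V_t+\sum_t(V_t-V_t^{[g]})\sum_sc_{st}U_s^{[g]},
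$$

where $U$ and $V$ are coordinates of $X$, $|c_{st}|\le C/n$, and $c_{st}=0$ for $|s-t|>m_j$. By (S11), (S13) and the triangle inequality, its $L_2$ norm is at most $Cg^{-\beta-1/2}\sqrt{m_j}$. Centering does not increase this norm. Hence

$$
\mathbb E\|E_j\|_F^2\le Cp^2m_jg^{-2\beta-1}\le L^Cm_jT^{1-2\beta}.
$$

Define

$$
\check E_j=E_j\mathbf 1\{\|E_j\|^2\le m_jT^{-\beta}\},\qquad\check D_j=D_j+W_j+\check E_j.
$$

By Markov's inequality and a union bound, $\check D_j=\hat D_j$ for all $j\le J$ with probability at least $1-L^CT^{1-\beta}$. Since $\beta>1$, the Cauchy–Schwarz inequality gives the deterministic bound

$$
\Big\|\sum_j\check E_jx_j\Big\|^2\le(J+1)T^{-\beta}\sum_jm_j\|x_j\|^2\le\frac1n\sum_jm_j\|x_j\|^2 .
$$

It remains to prove the bound in (8) for $(W_j)$. By independence, we may take $a$ and the $x_j$ to be nonrandom, with $\|a\|=1$.

### B.3 Near orthogonality of the levels

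Let $Q_j=a^*W_jx_j$. Let $\tilde Q_j$ be the same centered statistic computed from $X^{[\lfloor m_j/8\rfloor]}$ in place of $X^{[g]}$. Fact S1 and (S13) give

$$
\|\tilde Q_j\|_{L_2}\le C\sqrt{m_j/n}\,\|x_j\|,\qquad\|Q_j-\tilde Q_j\|_{L_2}\le Cn^{-1/2}\|x_j\| .
$$

We claim that $\tilde Q_j$ and $\tilde Q_l$ are uncorrelated when $l\ge j+2$. A summand of $\tilde Q_l$ is a product of two centered variables. These depend on two intervals of innovations at distance greater than $m_l/2-m_l/8=3m_l/8$. A summand of $\tilde Q_j$ depends on an interval of innovations of diameter at most $9m_j/8\le9m_l/32$. That interval cannot meet both of the other two. One of the two centered variables is therefore independent of all the remaining factors, which proves the claim.

Treating even and odd levels separately, we obtain

$$
\mathbb E\Big|\sum_jQ_j\Big|^2\le\frac Cn\sum_jm_j\|x_j\|^2+\frac Cn\Big(\sum_j\|x_j\|\Big)^2 .
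$$

Since $(\sum_j\|x_j\|)^2\le2\sum_j2^j\|x_j\|^2$ and $b\ge1$, condition (8) follows. ∎

## C Proof of Theorem 1

The bound for $\theta^{\rm or}$ follows from (1), Fact S1 and $\|F_B-F\|\le CB^{-\beta}$.

Apply Lemma 2 to each segment. For the pilot segments, use only level $0$, with $b=b_1$. For the main segment, use only level $0$, with $b=B$. Every window is at most $2B/\varepsilon$, while every segment and gap has length at least $T/L^3$. The hypotheses of the lemma therefore hold.

Run Algorithm 1 with the matrices $\check D$ in place of $\hat D$. This changes the output with probability at most $L^CT^{1-\beta}$. Because of the gaps, (8) now holds for each segment conditionally on all innovations up to the end of the preceding segment.

**The pilot.** Let $v_i$ be the $i$th pilot iterate for $v$, and let $\check F_i$ be the matrix used at that step. Then

$$
v_i-v=A(v_{i-1}-v)-M^{-1}(\check F_i-F)v_{i-1}.
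$$

Sum (8) over an orthonormal basis and add the bias from (7). This gives

$$
\|(\check F_i-F)v_{i-1}\|_{L_2}\le C\Big(\sqrt{\frac{pb_1k_0}{\varepsilon T}}+\frac1L\Big)\|v_{i-1}\|_{L_2}\le CL^{-1/4}\|v_{i-1}\|_{L_2}.
$$

With $\rho$ as in Appendix A, it follows that

$$
\|v_i-v\|_{L_2}\le\rho\|v_{i-1}-v\|_{L_2}+CL^{-1/4}.
$$

Hence $\|\hat v-v\|_{L_2}\le M\rho^{k_0}+CL^{-1/4}\le CL^{-1/4}$. The same bound holds for $\hat u$. By Markov's inequality, the event in Lemma 1 has probability at least $1-CL^{-1/10}$.

**The final estimator.** Write $\bar F=\hat F_B(I_{\rm main})$. By (1) and (3),

$$
\tilde\theta-\theta^{\rm or}=(\hat R-R)-(\hat u-u)^*(\bar F-F)\hat v-u^*(\bar F-F)(\hat v-v)+u^*(\hat F_B-\bar F)v .
$$

We bound the first three terms using the modified matrices, on the event of Lemma 1. That lemma handles the first term. By (7) and (8), the second and third terms have conditional $L_2$ norm at most $CL^{-1/5}(\sqrt{B/T}+B^{-\beta})$. By (S1), $L^{-1/5}\le C\sqrt\varepsilon$.

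The last term, computed from the original matrices, is a centered bilinear form with bandwidth $B$. Its coefficients are $O(\varepsilon/T)$ when both indices lie in $I_{\rm main}$. Its other coefficients are $O(1/T)$, and their indices lie in an interval of length at most $\varepsilon T+B\le2\varepsilon T$. By Fact S1, its $L_2$ norm is at most $C\sqrt\varepsilon\sqrt{B/T}$.

Markov's inequality completes the proof. ∎

## D Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* It suffices to consider an arbitrary sequence of processes in $\mathcal P$. Let

$$
Y_t=(\operatorname{Re}u,\operatorname{Im}u,\operatorname{Re}v,\operatorname{Im}v)^\top X_t\in\mathbb R^4 .
$$

The statistic $u^*\hat F_Bv$ is a fixed linear combination of the entries of the lag-window estimator for $Y$.

Replace $Y$ by $Y^{[m]}$. By Fact S1 and (S13), this changes the centered statistic, multiplied by $\sqrt{T/B}$, by $O(m^{-1/2})$ in $L_2$. By (S12) and (S13), it changes the spectral density by $O(m^{-1/2})$. Both bounds are uniform. We may therefore prove the result for a large fixed $m$ and then let $m\to\infty$.

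Let $f$ be the spectral density of $Y^{[m]}$ at $\omega$, and let $\hat f$ be its lag-window estimator. Expanding fourth moments into cumulants gives the classical formula (Hannan, 1970, Chapter V)

$$
\frac TB\operatorname{Cov}(\hat f_{ab},\hat f_{cd})=2f_{ac}\overline{f_{bd}}+2\cdot\mathbf 1\{\omega\in\{0,\pi\}\}f_{ad}\overline{f_{bc}}+o(1).
$$

The error is uniform, because the cumulants of order at most four are bounded and vanish when their time indices span more than $3m$. Together with $\overline{\hat f_{cd}}=\hat f_{dc}$, this formula determines the variance of each real projection. Since $u^*Fu=\Theta_{11}$, $v^*Fv=\Theta_{22}$ and $u^*Fv=\theta$, the normalized variance of the projection of interest is $\sigma^2+O(m^{-1/2})+o(1)$.

For Normality, group the terms of the bilinear form by their larger time index. The groups form a $(B+m)$-dependent sequence. Partition it into long blocks of length $\ell=\lfloor\sqrt{BT}\rfloor$, separated by short blocks of length $B+m$. The long-block sums are mutually independent, and so are the short-block sums.

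Center the sums and multiply them by $\sqrt{T/B}$. By Fact S1, the short blocks have total variance $O(B/\ell)\to0$. Each long block has $L_{q/2}$ norm $O(\sqrt{\ell/T})$. The Lyapunov sum is thus $O\{(\ell/T)^{q/4-1}\}$, which tends to zero because $q>4$. ∎

*Proof of Corollary 1.* For each process, $\varepsilon\to0$ and $B^{-\beta}=o(\sqrt{B/T})$. By Theorem 1 and Proposition 1, $\sigma^{-1}\sqrt{T/B}\operatorname{Re}\{\zeta(\tilde\theta-\theta)\}$ converges to $\mathcal N(0,1)$. The pilot bound in Appendix C and the consistency of $\tilde\theta$ give $\hat\sigma^2/\sigma^2\to1$ in probability. The claim follows from the independence of the two processes and Slutsky's theorem. ∎

## E Proofs of Theorem 2 and Proposition 2

We use Le Cam's argument in the following form. Suppose two priors, indexed by a sign, give mass $1-o(1)$ to models in the class with $\pm\operatorname{Re}\theta\ge s$. Suppose also that the resulting laws of the data have Kullback–Leibler divergence at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Every estimator then has error at least $s$, with probability at least $3/8-o(1)$, under some model in the class.

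**Lemma S1.** *Let $P$ and $Q$ be independent random $n\times r$ matrices that are functions of a random element $\xi$. Independently of $\xi$ and of each other, let $W\in\mathbb R^{n\times d}$ have i.i.d. $\mathcal N(0,1)$ entries and let $G\in\mathbb R^{r\times d}$ have i.i.d. $\mathcal N(0,1/d)$ entries. Then the two laws of $(\xi,\,W+(P\pm Q)G)$ satisfy*

$$
\mathrm{KL}\le\frac8d\operatorname{tr}\big(\mathbb E[P^\top P]\,\mathbb E[Q^\top Q]\big).
$$

*Proof.* Given $\xi$, the $d$ columns are i.i.d. $\mathcal N(0,C_\pm)$, where

$$
C_\pm=\mathbf I+(P\pm Q)(P\pm Q)^\top/d\succeq\mathbf I .
$$

The sum of the two directed divergences for one column is

$$
\tfrac12\operatorname{tr}\{C_-^{-1}(C_+-C_-)C_+^{-1}(C_+-C_-)\}\le\tfrac12\|C_+-C_-\|_F^2\le\frac8{d^2}\|PQ^\top\|_F^2 .
$$

Multiply by $d$ and average over $\xi$. ∎

**Filters.** For $j\ge1$, define

$$
\psi_j(h)=2^{-j(\beta+1)}\cos(\omega h)\,\mathbf 1\{2^{j-1}\le h<2^j\}.
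$$

These filters have disjoint supports and satisfy

$$
|\psi_j(h)|\le(1+h)^{-\beta-1},\qquad\sum_h\psi_j(h)^2\le2^{-j(2\beta+1)}. \tag{S14}
$$

Their transfer functions at $\omega$ are

$$
\hat\psi_j=\sum_h\psi_j(h)e^{-\imath\omega h}=2^{-j\beta}\{c_\omega+O(2^{-j})\}, \tag{S15}
$$

where $c_\omega=1/4$ for $\omega\in(0,\pi)$ and $c_\omega=1/2$ otherwise.

Let $d=p-2$. Let the innovations $\eta_t=(\xi_{1t},\xi_{2t},Z_t)$ be i.i.d. standard Gaussian vectors in $\mathbb R\times\mathbb R\times\mathbb R^d$. We use models $X_t=\eta_t+\sum_h\Psi_h\eta_{t-h}$ for which $\hat\Psi=\sum_h\Psi_he^{-\imath\omega h}$ satisfies $\hat\Psi^2=0$. For such models,

$$
\Theta=2\pi(\mathbf I-\hat\Psi)^*(\mathbf I-\hat\Psi). \tag{S16}
$$

### E.1 The fixed-dimensional bound

Let $X_{2t}=\xi_{2t}\pm\sum_h\psi_j(h)\xi_{1,t-h}$, and let all other channels equal their innovations. For large $j$, both models belong to $\mathcal P$. By (S16), $\theta=\mp2\pi\overline{\hat\psi_j}$.

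Even if the whole sequence $\xi_1$ is revealed, the divergence between the two models is at most $2T2^{-j(2\beta+1)}$. Take the smallest $j$ for which this is at most $1/8$. Then $2^{-j\beta}\asymp r_T$, which proves Theorem 2(a) for $y\le1$.

### E.2 The multiscale construction

Suppose now that $y$ is bounded below by a positive constant. Then $d\ge cT/L^2$. Let $H$ be a large integer, and let $\mathcal J=\{j\in\mathbb Z:H/3\le j\le2H/3\}$. Draw $a_j\sim\mathcal N(0,\mathbf I_d/d)$ independently for $j\in\mathcal J$. Set $X_{1t}=\xi_{1t}$ and $X_{2t}=\xi_{2t}$, and let the remaining $d$ channels be

$$
Z_t+\sum_{j\in\mathcal J}a_j\sum_h\big\{\psi_j(h)\,\xi_{1,t-h}\pm\psi_{H-j}(h)\,\xi_{2,t-h}\big\}. \tag{S17}
$$

Each random direction $a_j$ is driven by channel 1 at lags of order $2^j$ and by channel 2 at lags of order $2^{H-j}$.

Put $s_H=2\pi c_\omega^2|\mathcal J|2^{-\beta H}$. Given $z\in[L^{-1},L]$, choose $H$ to be the largest integer with $s_H\ge zr_T$. Then, uniformly in $z$,

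$$
zr_T\le s_H\le2^{\beta+1}zr_T,\qquad \frac HL\to\frac1{(2\beta+1)\log2}. \tag{S18}
$$

**Membership in the class.** With probability tending to one, $\max_j\|a_j\|\le2$. Because the filters have disjoint supports, (S14) then gives $\|\Psi_h\|\le4(1+h)^{-\beta-1}$. Also $\Psi_h=0$ for $h<2^{H/3-1}$, so $\|\hat\Psi\|\to0$. The model therefore lies in $\mathcal P$, and $\|\Theta-2\pi\mathbf I\|\to0$.

**Separation.** By (S16),

$$
\theta=\pm2\pi\sum_{j,l\in\mathcal J}\overline{\hat\psi_j}\,\hat\psi_{H-l}\;a_j^\top a_l .
$$

By (S15), its prior mean is $\pm s_H\{1+o(1)\}$. Each $a_j^\top a_l$ has variance at most $2/d$, and the moduli of the coefficients have a bounded sum. The prior standard deviation of $\theta$ is therefore $O(d^{-1/2})=o(s_H)$. Thus $\theta/s_H\to\pm1$ in prior probability.

**Divergence.** Reveal the sequences $\xi=(\xi_1,\xi_2)$, which can only increase the divergence. The observations (S17) then have the form in Lemma S1, with

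$$
P_{tj}=\sum_h\psi_j(h)\xi_{1,t-h},\qquad Q_{tj}=\sum_h\psi_{H-j}(h)\xi_{2,t-h},
$$

and with the $a_j^\top$ as the rows of $G$. Since the filters have disjoint supports, $\mathbb EP^\top P$ and $\mathbb EQ^\top Q$ are diagonal. By (S14),

$$
\mathrm{KL}\le\frac{8T^2|\mathcal J|}{d}\,2^{-H(2\beta+1)} .
$$

By (S18), $2^{-\beta H}\le Czr_T/L$. Hence $2^{-H(2\beta+1)}\le C(z/L)^{2+1/\beta}/T$, and

$$
\mathrm{KL}\le C\,\frac{T\,z^{2+1/\beta}}{p\,L^{1+1/\beta}}=C\,\frac{z^{2+1/\beta}}y, \tag{S19}
$$

where $C$ does not depend on $z$.

### E.3 Conclusion of the proof of Theorem 2

For part (a) with $y\ge1$, take $z=c\,y^{\beta/(2\beta+1)}$. Choose $c$ small enough that (S19) is at most $1/8$. This $z$ lies in $[L^{-1},L]$ because $p\le T$. Le Cam's argument with $s=s_H/2$ proves the claim.

For part (b), suppose that such an estimator $\hat\theta$ exists. Pass to a subsequence along which $y\ge y_1>0$ and $\sqrt{B/T}/r_T$ converges to a positive limit. Fix $z\in(0,1)$, and pass to a further subsequence along which $s_H/r_T\to z'\ge z$.

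In the model (S17), the autocovariances vanish beyond lag $2^{2H/3}$. By (S18), this lag is $o(B)$. The oracle is therefore unbiased, conditionally on the directions $a_j$. By Proposition 1, under the two mixture laws $\mathbb P_\pm$,

$$
\operatorname{Re}\theta^{\rm or}/r_T\xrightarrow{d}\mathcal N(\pm z',\sigma_0^2),
$$

where $\sigma_0>0$ does not depend on $z$. By hypothesis, $\operatorname{Re}\hat\theta/r_T$ has the same limits. Writing $\Phi$ for the standard Normal distribution function, we obtain

$$
\mathbb P_+(\operatorname{Re}\hat\theta>0)-\mathbb P_-(\operatorname{Re}\hat\theta>0)\to2\Phi(z'/\sigma_0)-1\ge cz .
$$

On the other hand, (S19) and Pinsker's inequality bound the left side by $Cy_1^{-1/2}z^{1+1/(2\beta)}$. For small $z$, this is a contradiction. ∎

### E.4 Proof of Proposition 2

(a) Draw $a\sim\mathcal N(0,\mathbf I_d/d)$, and let

$$
X_t=\big(\xi_{1t},\ \xi_{2t},\ Z_t+\alpha a(\xi_{1t}\pm\xi_{2t})\big),\qquad0<\alpha\le1/8 .
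$$

By (S16), $\theta=\pm2\pi\alpha^2\|a\|^2$. With probability tending to one as $p\to\infty$, we have $1/2\le\|a\|^2\le4$, and the model then lies in $\mathcal P$.

Welch's estimator is a function of $2N$ real linear combinations of $X_1,\dots,X_T$. After orthonormalizing their coefficient vectors, it becomes a function of at most $2N$ i.i.d. copies of $X_t$. Lemma S1 with $r=1$ gives $\mathrm{KL}\le32\alpha^4N^2/d$. The choice $\alpha^2=c\min(1,\sqrt p/N)$ proves the claim.

(b) For $\vartheta\in[1/4,1/2]$, let $\chi_t$ be i.i.d. and independent of the Gaussian variables. Let $\chi_t$ equal $1$ or $-1$ with probability $\vartheta/(2d)$ each, and $0$ otherwise. With $\mathbf 1\in\mathbb R^d$ the vector of ones, set

$$
X_t=\big(\xi_{1t}+d^{-1/2}\mathbf 1^\top Z_t,\ \ \xi_{2t}+d^{-1/2}\mathbf 1^\top Z_t,\ \ Z_t+\chi_t\mathbf 1\big).
$$

The coordinates are uniformly sub-Gaussian. The eigenvalues of the covariance matrix lie between two positive absolute constants.

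The Schur complement of the last $d$ coordinates in the covariance matrix is

$$
\mathbf I_2+\frac{\vartheta}{1+\vartheta}\begin{pmatrix}1&1\\1&1\end{pmatrix},
\qquad\text{so that}\qquad\theta=-\frac{2\pi\vartheta}{1+3\vartheta}.
$$

Only the law of $\chi_t$ depends on $\vartheta$. The divergence between the samples at $\vartheta$ and $\vartheta'$ is therefore at most $CT(\vartheta-\vartheta')^2/d$. Take $|\vartheta-\vartheta'|=c\sqrt{d/T}$ and apply Le Cam's argument, centered at the midpoint of the two values of $\theta$. ∎
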